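# Feedback Capacity of Poisson-type Channels with Mean Sojourn Time Constraints using Sequential Testing Theory

Claude

*Autonomous unpublished manuscript*

**Abstract**—The classical inputs that approach the capacity of the Poisson channel switch infinitely fast. We determine the capacity when the expected switching rate is limited and the encoder has instantaneous noiseless feedback. We consider memoryless channels with finitely many input levels, whose output is a point process with finitely many marks and an optional white Gaussian component. Their feedback capacity is the value of a linear program over laws of the receiver's posterior. For on–off inputs we solve this program: the capacity is an integral of the Bayes risk of Wald's sequential test, with the two mean sojourn times as error penalties. For the Poisson channel with arbitrary dark current this gives an explicit formula at every switching rate, attained by an explicit semi-Markov input. The unconstrained capacity is reached at a finite switching rate, which we identify. In contrast to the unconstrained case, feedback strictly increases the capacity of the on–off Poisson channel for every pair of mean sojourn times, and any delay in the feedback strictly reduces it. The capacity without feedback is bounded by our formula but not determined.

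## I. Introduction

Kabanov [1] and Davis [2] found the capacity of the peak-limited Poisson channel and showed that feedback does not increase it. Wyner [3] proved the coding theorem. The inputs in these works switch ever faster, which neither an optical modulator nor a gene promoter can do. This motivated bandwidth-like constraints, for which capacity bounds were derived in [4], [5]. Sinzger, Gehri and Koeppl [6] bounded the mean sojourn times of an on–off input from below and optimized over two-state Markov inputs, analytically without dark current and by simulation with it. An example in [7] shows that exponential sojourn times are not optimal, and the optimal sojourn distributions are posed there as an open question. Gehri, Engelmann and Koeppl [8] made information rates computable for a class of Markov renewal systems. Their leaky promoter, which is the Poisson channel with dark current, has no renewal output and no explicit rate. They also point out that their filtering procedure applies to systems with feedback.

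We ask for the largest rate that any system can achieve with given mean sojourn times, when its switching may react to the output. This question has an exact answer for every dark current.

The closest exact result in continuous time that we know is that of Weissman, Kim and Permuter [9], where the input of a Poisson channel may change only at arrivals. In discrete time, feedback capacities have been expressed as dynamic programs over posteriors [10], [11] and solved for particular run-length constraints [12]. We adopt this viewpoint, and our encoder is a relative of posterior matching [13]. The sequential testing problem is classical [14], [15], and Peskir and Shiryaev [16] solved it for Poisson processes. Links of optimal stopping with singular control [17] and with potentials of probability measures [18] are also well known. Our contribution is to identify the capacity with the sequential Bayes risk and to draw the consequences.

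### A. Definitions and problem statement

The input $X$ is a right-continuous step process on a finite set $E$. The output $Y$ consists of counting processes $N(y)$, indexed by finitely many marks $y$, and of a process $\xi$. The intensity of $N(y)$ is $\lambda_{X_{t-}}(y)\ge0$, and $\mathrm d\xi_t=\gamma_{X_t}\mathrm dt+\mathrm dB_t$ with a standard Brownian motion $B$. The *Poisson channel* has one mark, $\gamma=0$, $E=\{0,1\}$ and $0\le\lambda_0<\lambda_1$. In that case we write $Y$ for the counting process.

An encoder with feedback chooses $X_t$ as a function of a message $U$ and of $Y_{[0,t]}$. Given $U$, the law of $Y$ is defined by its Girsanov density [19] with respect to a reference measure $\mathbb P_*$. Under $\mathbb P_*$ the $N(y)$ are unit-rate Poisson processes and $\xi$ is a Brownian motion, all independent. Let $S_T$ be the number of switches of $X$ in $(0,T]$.

Let $\pi$ be a distribution on $E$ and $\rho\geq0$. A rate is *achievable under* $(\pi,\rho)$ if there is a sequence of codes, with $M$ equiprobable messages and durations $T\to\infty$, such that the error probability vanishes, $\liminf T^{-1}\ln M$ is at least that rate, and

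$$
\frac1T\int_0^T\mathbb P(X_t=x)\,\mathrm dt\to\pi_x\quad(x\in E),\qquad \limsup\frac{\mathbb E[S_T]}{T}\le\rho .
$$

The supremum of these rates is $C_{\rm fb}(\pi,\rho)$. It is itself achievable, by a diagonal argument.

For $E=\{0,1\}$ we parametrize the constraint by $\tau_0,\tau_1>0$ through

$$
\nu=\frac1{\tau_0+\tau_1},\qquad \pi_1=p=\nu\tau_1,\qquad \pi_0=q=\nu\tau_0,\qquad\rho=2\nu, \tag{1}
$$

and write $C_{\rm fb}(\tau_0,\tau_1)$. The duty cycle is then $p$, and the mean OFF and ON times are at least $\tau_0$ and $\tau_1$. To impose only the two lower bounds, as in [6], one takes the supremum over all larger pairs.

Let $m_t=\mathbb P(X_t=\cdot\mid\mathcal F^Y_t)$ be the filter. Set $\phi(z)=z\ln z$ with $\phi(0)=0$, $\lambda_m=\sum_xm_x\lambda_x$, and

$$
i(m)=\sum_y\Big[\sum_xm_x\phi(\lambda_x(y))-\phi(\lambda_m(y))\Big]+\tfrac12\operatorname{Var}_m(\gamma).
$$

The function $i$ is continuous and concave. By the innovation theorem, the unconditional law of $Y$ has a Girsanov density with coefficients averaged over $m_t$. Taking the expected log-ratio of the two densities gives the classical formula [19], [20]

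$$
\mathbb I(U;Y_{[0,T]})=\int_0^T\mathbb E[i(m_t)]\,\mathrm dt . \tag{2}
$$

With feedback, (2) is a directed information and not the mutual information between the two trajectories [8], [9], [21].

We equip the distributions on $E$ with the distance $|m-m'|=\frac12\sum_x|m_x-m'_x|$. For laws $\mu,\mu'$ of such distributions, $\mathcal W(\mu,\mu')$ is the minimum of $\mathbb E|m-m'|$ over all couplings. By Kantorovich–Rubinstein duality [22], it equals the supremum of $\int f\,\mathrm d(\mu-\mu')$ over 1-Lipschitz $f$.

Finally, $P_h$ denotes the *Bayes kernel*. If an input is drawn from $m$ and held for a time $h$, then $P_h(m,\cdot)$ is the law of its posterior. The kernel preserves barycenters.

### B. Outline

In Sec. II we express the capacity through the law of the filter. Sec. III contains the main result, which solves this problem for on–off inputs. In Sec. IV we evaluate the solution for the Poisson and Gaussian channels and prove that feedback is needed for the former. Sec. V describes an optimal leaky promoter. Proofs that are not given in the text are in the appendix.

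## II. Filtering for switched inputs

Observation spreads out the law of the filter, and switching is the only way to move it back. The next two lemmas show that the number of switches needed is a transport distance.

**Lemma 1.** *There is a constant $c$, depending only on the channel, such that for every encoder, $t\ge0$, $h\in(0,1]$ and 1-Lipschitz $f$,*

$$
\big|\mathbb E[f(m_{t+h})]-\mathbb E[P_hf(m_t)]\big|\le(1+c\sqrt h)\,\mathbb E[S_{t+h}-S_t].
$$

**Lemma 2.** *Let $\mu_k\to\mu$ weakly, all with barycenter $\pi$. Let $h_k\searrow0$ and $\limsup_k\mathcal W(\mu_k,\mu_kP_{h_k})/h_k\le\rho$. Then $\int i\,\mathrm d\mu$ is achievable under $(\pi,\rho)$.*

For a code of duration $T$, let $\mu_T=T^{-1}\int_0^T\mathbb P(m_t\in\cdot)\,\mathrm dt$ be the time-averaged law of the filter.

**Theorem 1.** *$C_{\rm fb}(\pi,\rho)$ is the maximum of $\int i\,\mathrm d\mu$ over all $\mu$ with barycenter $\pi$ and*

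$$
\limsup_{h\searrow0}\frac{\mathcal W(\mu,\mu P_h)}{h}\le\rho. \tag{3}
$$

*Along any capacity-achieving sequence of codes, every weak limit point of $\mu_T$ is a maximizer.*

*Proof.* Lemma 2 with $\mu_k=\mu$ gives achievability.

For the converse, take a capacity-achieving sequence and hold each input constant after time $T$. A 1-Lipschitz $f$ has oscillation at most 1. Integrating Lemma 1 over $t\in[0,T]$ therefore gives

$$
\int(P_hf-f)\,\mathrm d\mu_T\le\frac hT+(1+c\sqrt h)\,h\,\frac{\mathbb E[S_T]}T .
$$

The function $P_hf$ is continuous, by (11) below. Hence every limit point $\mu$ satisfies

$$
\mathcal W(\mu,\mu P_h)\le(1+c\sqrt h)\rho h,
$$

and its barycenter is $\pi$. Limit points exist by compactness. Fano's inequality and (2) give $C_{\rm fb}(\pi,\rho)\le\int i\,\mathrm d\mu$. ∎

By duality, the finite-$h$ bounds in this proof are linear inequalities in $\mu$. The capacity is thus the value of an infinite-dimensional linear program.

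## III. On–off inputs and sequential testing

Let $E=\{0,1\}$ and identify $m$ with the probability of the ON state. Then $i(0)=i(1)=0$ and

$$
J(z):=-i''(z)=\sum_y\frac{(\lambda_1(y)-\lambda_0(y))^2}{z\lambda_1(y)+(1-z)\lambda_0(y)}+(\gamma_1-\gamma_0)^2 .
$$

We omit marks with $\lambda_0(y)=\lambda_1(y)=0$. We assume that the two inputs are distinguishable, so $J>0$.

Consider an auxiliary problem in which nothing switches. The channel is fed with an unknown constant $H\in\{0,1\}$, where $\mathbb P(H=0)=z$. An observer stops at a time $\sigma$ and guesses $H$. The cost is $\sigma$, plus $\tau_H$ if the guess is wrong. With $Z_t=\mathbb P(H=0\mid\mathcal F^Y_t)$ and $g(z)=\min\{\tau_0z,\tau_1(1-z)\}$, *Wald's risk* is

$$
R(z)=\inf_\sigma\mathbb E_z[\sigma+g(Z_\sigma)].
$$

Every test has a cost that is affine in $z$. Hence $R$ is concave, and $0\le R\le g$.

**Theorem 2.** *For every such channel and all $\tau_0,\tau_1>0$,*

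$$
C_{\rm fb}(\tau_0,\tau_1)=\frac1{\tau_0+\tau_1}\int_0^1J(z)R(z)\,\mathrm dz. \tag{4}
$$

*The maximizer in Theorem 1 is unique. It is the law $\mu^*$ with $\mu^*([0,z])=q-\nu R'(z+)$ for $0\le z<1$.*

*Proof.* For a law $\mu$ on $[0,1]$ with mean $p$, define the potential

$$
R_\mu(z)=\int K(z,m)\,\mu(\mathrm dm),\qquad K(z,m)=\min\{z(1-m),(1-z)m\}.
$$

It is concave, and $0\le R_\mu\le\nu g$ by Jensen's inequality. Moreover,

$$
R_\mu'(z+)=q-\mu([0,z]). \tag{5}
$$

Conversely, by (5), every concave function between $0$ and $\nu g$ is the potential of exactly one law with mean $p$. In particular, $R_{\mu^*}=\nu R$. Since $K$ is the Green function of $-\partial_z^2$ on $[0,1]$,

$$
\int i\,\mathrm d\mu=\int_0^1J(z)R_\mu(z)\,\mathrm dz. \tag{6}
$$

Let $\ell_0,\ell_1$ be the output densities on $[0,h]$ for the two constant inputs, and put $Q_hf(z)=\mathbb E_z[f(Z_h)]$. The key identity is

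$$
R_{\mu P_h}(z)=\int\mathbb E_*\big[\min\{z(1-m)\ell_0,\,(1-z)m\ell_1\}\big]\,\mu(\mathrm dm)=Q_hR_\mu(z). \tag{7}
$$

The first equality attaches the likelihoods to $m$ by Bayes' rule, and the second attaches them to $z$.

(i) *Upper bound.* Let $\mu$ satisfy (3), and put $\nu_h=\mathcal W(\mu,\mu P_h)/(2h)$, so that $\limsup_{h\searrow0}\nu_h\le\nu$. The function $K(z,\cdot)$ is the sum of an affine function and $-\frac12|z-\cdot|$. Since $\mu$ and $\mu P_h$ have the same mean, (7) gives

$$
R_\mu-Q_hR_\mu\le\nu_hh.
$$

Thus $R_\mu(Z_{kh})+\nu_hkh$, $k=0,1,\dots$, is a submartingale.

Take a stopping time $\sigma$ with finite mean and let $\sigma_h=h\lceil\sigma/h\rceil$. Since $R_\mu\le\nu g$ and $g(Z_t)$ is a supermartingale, optional stopping yields

$$
R_\mu(z)\le\mathbb E_z[\nu_h\sigma_h+\nu g(Z_{\sigma_h})]\le\nu_h(\mathbb E_z[\sigma]+h)+\nu\,\mathbb E_z[g(Z_\sigma)].
$$

Let $h\searrow0$ and minimize over $\sigma$ to obtain $R_\mu\le\nu R$. By (6), $\int i\,\mathrm d\mu\le\int i\,\mathrm d\mu^*$. As $J>0$, equality forces $\mu=\mu^*$.

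(ii) *Lower bound.* Let $R_h$ be Wald's risk when stopping is restricted to multiples of $h$. It is concave and $0\le R_h\le g$. Rounding stopping times up shows that $R\le R_h\le R+h$. It also satisfies the Bellman equation [15]

$$
R_h=\min\{g,\;h+Q_hR_h\}.
$$

Let $\mu_h$ be the law with mean $p$ and potential $\nu R_h$. Then $\mu_h\to\mu^*$ weakly. By (7),

$$
\Lambda:=R_{\mu_h}-R_{\mu_hP_h}=\nu\min\{g-Q_hR_h,\;h\}.
$$

The function $Q_hR_h$ is concave by (7), and it lies between $0$ and $g$. The function $g$ is affine on $[0,p]$ and on $[p,1]$. Hence $g-Q_hR_h$ is non-negative, convex on each of these intervals, and zero at $0$ and $1$. It therefore increases on $[0,p]$ and decreases on $[p,1]$, and so does $\Lambda$.

On the line, $\mathcal W$ is the $L^1$ distance between distribution functions. By (5),

$$
\mathcal W(\mu_h,\mu_hP_h)=\int_0^1|\Lambda'(z)|\,\mathrm dz=2\Lambda(p)\le2\nu h .
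$$

Lemma 2 now shows that $\int i\,\mathrm d\mu^*$ is achievable. Together with (i), (6) and Theorem 1, this proves the claims. ∎

The inequality $R_\mu\le R_{\mu^*}$ says that $\mu^*$ is the smallest feasible law in the convex order. It therefore maximizes every continuous concave functional of the filter, including the causal mean-square error.

The argument also covers binary-input discrete memoryless channels, with sojourn times counted in channel uses. There Lemma 1 holds with $h=1$ and $c=0$, because the input is constant during each use. The construction behind Lemma 2 applies with one use per slot. Thus (4) holds with the discrete-time risk $R_1$, and with $-J$ the second derivative of the single-letter mutual information.

## IV. Explicit capacities

### A. The Poisson channel

Put $\Delta=\lambda_1-\lambda_0$, $r=\lambda_0/\lambda_1$ and $\theta=\ln(1/r)\in(0,\infty]$. Let $w$ vanish on $(-\infty,0)$ and solve

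$$
\Delta\,w(x)=1+\lambda_0\int_{x-\theta}^xw(s)\,\mathrm ds,\qquad x\ge0. \tag{8}
$$

Without dark current, $w=1/\lambda_1$ on $[0,\infty)$. Otherwise $w$ is the finite sum known from the M/D/1 queue,

$$
w(x)=\frac1\Delta\sum_{0\le k\le x/\theta}\frac{(-u_k)^k}{k!}\,e^{u_k},\qquad u_k=\frac{\lambda_0(x-k\theta)}\Delta .
$$

Define

$$
T_0(x)=w(x)+\int_0^xw(s)\,\mathrm ds,\qquad T_1(x)=e^xw(x)-\int_0^xe^sw(s)\,\mathrm ds .
$$

**Theorem 3.** *Consider the Poisson channel with $0\le\lambda_0<\lambda_1$.*

*(i) If $1/\tau_0+1/\tau_1\ge\Delta$, then $\mu^*=\delta_p$ and $C_{\rm fb}(\tau_0,\tau_1)=i(p)$.*

*(ii) Otherwise there is a unique $L>0$ with*

$$
(\tau_0-T_0(L))_+\,(\tau_1-T_1(L))_+=e^Lw(L)^2. \tag{9}
$$

*Put $a=w(L)/(\tau_0-T_0(L))$ and $b=ae^L$. Let $G(o)=0$ for $o\le a$, let $G(o)=\tau_0o-\tau_1$ for $o\ge b$, and let*

$$
G(o)=\int_0^{\ln(o/a)}(o+e^s)\,w(s)\,\mathrm ds,\qquad a\le o\le b.
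$$

*Then*

$$
C_{\rm fb}(\tau_0,\tau_1)=\nu L+\nu\lambda_1\int_b^\infty\frac{G(ro)-\tau_0ro+\tau_1}{o(1+o)}\,\mathrm do\;<\;i(p). \tag{10}
$$

*The support of $\mu^*$ is $[z_-,z_+]$, where $z_-=a/(1+a)$ and $z_+=b/(1+b)$.*

Each on–off cycle thus carries $L$ nats, the width of the support on the log-odds scale, plus a term caused by arrivals that overshoot $z_+$. Without dark current, (9) and (10) reduce to

$$
(\lambda_1\tau_0-1-L)(\lambda_1\tau_1-1)=e^L,\qquad C_{\rm fb}=\nu L-p\lambda_1\ln\Big(1-\frac1{\lambda_1\tau_1}\Big).
$$

The unconstrained capacity of [1], [2] is $i(p_*)$, where $p_*$ maximizes $i$ on $[0,1]$. With feedback it does not require infinitely fast switching.

**Corollary 1.** *Let there be one mark and $\gamma=0$. Let $E$ be any finite set of intensity levels with minimum $\lambda_0$ and maximum $\lambda_1>\lambda_0$. Then $C_{\rm fb}(\pi,\rho)=i(p_*)$ for some $\pi$ if and only if*

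$$
\rho\ge2p_*(1-p_*)\Delta .
$$

*Proof.* By strict convexity of $\phi$, the function $i$ has a unique maximizer $\pi_*$, and it is carried by the two extreme levels. By Theorem 1, the value $i(p_*)$ is reached if and only if $\delta_{\pi_*}$ satisfies (3). This condition involves only those two levels. Now apply Theorem 3 with $1/\tau_0+1/\tau_1=\nu/(pq)$. ∎

For $\lambda_0=0$ we have $p_*=1/e$, and the threshold is $2(1-1/e)$ switches per nat.

Next let $C_d(\tau_0,\tau_1)$ be the capacity when $X_t$ may depend only on $U$ and the output up to time $t-d$. The case $d=\infty$ is the channel without feedback.

**Theorem 4.** *For the Poisson channel, all $\tau_0,\tau_1>0$ and every $d\in(0,\infty]$,*

$$
C_d(\tau_0,\tau_1)<C_{\rm fb}(\tau_0,\tau_1).
$$

So the classical fact that feedback does not help on the Poisson channel fails for every finite pair of mean sojourn times.

### B. The Gaussian channel

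The same method solves the problem of two-level signalling in white noise.

**Proposition 1.** *Let there be no marks, and let $D=(\gamma_1-\gamma_0)^2/2>0$. Then $C_{\rm fb}(\tau_0,\tau_1)=\nu L$, where $L$ is the unique root in $(0,D\min\{\tau_0,\tau_1\})$ of*

$$
(D\tau_0-L)(D\tau_1-L)=4\sinh^2(L/2).
$$

## V. Application – Leaky promoter

We read the Poisson channel as a promoter that transcribes at rate $\lambda_1$ when ON and leaks at rate $\lambda_0$ when OFF, as in [8]. Assume case (ii) of Theorem 3.

Define a statistic $m_t\in[z_-,z_+]$ of the transcription events, with $m_0=z_-$. Between events it follows $\dot m=-\Delta m(1-m)$ until it reaches $z_-$, where it stays. At an event it jumps from $m$ to $\min\{m^+,z_+\}$, where

$$
m^+=\frac{\lambda_1m}{\lambda_1m+\lambda_0(1-m)} .
$$

The promoter starts in the ON state with probability $z_-$ and obeys two rules.

1. While it is OFF and $m_t=z_-$, it switches ON at rate $\Delta z_-$.
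2. If it is ON at an event with $m^+>z_+$, it switches OFF with probability $1-z_+/m^+$.

Here $U$ stands for the random seed that drives these decisions.

**Proposition 2.** *In this system $m_t$ is the filter. The input is semi-Markov, with mean OFF and ON times $\tau_0$ and $\tau_1$, and*

$$
\lim_{T\to\infty}\frac1T\,\mathbb I(U;Y_{[0,T]})=C_{\rm fb}(\tau_0,\tau_1).
$$

This answers the feedback version of the question in [7], in the regime where the switching constraint lowers the capacity.

Without leakage, every event resets the filter, so $Y$ is a renewal process as in the tractable class of [8]. The ON times are then exponential and end at a transcription event. The OFF times consist of the fixed period $L/\lambda_1$ followed by an exponential time.

With leakage, the filter keeps memory across events, but the input still regenerates at every switch. For example, take $\lambda_0=0.1\lambda_1$ and $\tau_0=\tau_1=5/\lambda_1$. Then $L\approx1.41$, the filter is confined to about $[0.39,0.73]$, and $C_{\rm fb}\approx0.203\lambda_1$. Unlimited switching at the same duty cycle gives $i(1/2)\approx0.214\lambda_1$.

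## VI. Conclusion

With instantaneous feedback, a limit on the switching rate becomes a transport constraint on the law of the filter. For two input levels, identity (7) turns that constraint into Wald's stopping problem. This yields the exact feedback capacity of the Poisson channel with dark current for all mean sojourn times. For more than two levels we have the variational formula of Theorem 1, but no closed form in general. The capacity without feedback remains open. For the on–off Poisson channel it lies strictly below the value in Theorem 3.

## Appendix

### A. Proofs for Sec. II

We use one elementary estimate. The Girsanov factor $\ell$ of any input over an interval of length at most $h\le1$ has conditional mean 1 under $\mathbb P_*$. Its conditional second moment is at most $e^{c_0h}$, because the coefficients are bounded. Hence the conditional $\mathbb P_*$-mean of $|\ell-1|$ is at most $c_1\sqrt h$. This also holds if the interval starts at a stopping time.

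*Proof of Lemma 1.* Subtract a constant so that $|f|\le1$. For non-negative vectors $v$ put $F(v)=\|v\|_1f(v/\|v\|_1)$, with $F(0)=0$. Then $|F(v)-F(v')|\le2\|v-v'\|_1$. If $\ell_x$ is the density of the constant input $x$ on $[0,h]$, then

$$
P_hf(m)=\mathbb E_*\big[F\big((m_x\ell_x)_{x\in E}\big)\big]. \tag{11}
$$

Let $m'=\mathbb P(X_t=\cdot\mid\mathcal F^Y_{t+h})$. Then

$$
|\mathbb E[f(m_{t+h})]-\mathbb E[f(m')]|\le\mathbb E|m_{t+h}-m'|\le\mathbb P(X_{t+h}\ne X_t). \tag{12}
$$

Compare the actual system with a frozen one, which agrees with it up to time $t$ and holds $X_t$ afterwards. Let $v_x$ and $\bar v_x$ be the $\mathbb P_*$-densities of $Y_{[0,t+h]}$ on the event $\{X_t=x\}$ in the two systems. Bayes' rule gives

$$
\mathbb E[f(m')]=\mathbb E_*[F(v)],\qquad\mathbb E[P_hf(m_t)]=\mathbb E_*[F(\bar v)].
$$

For a fixed message $u$, the two output densities agree up to and including the first switching time $\sigma>t$. They differ only through their factors on $(\sigma,t+h]$. By the estimate above, their $L^1(\mathbb P_*)$ distance is at most $2c_1\sqrt h\,\mathbb P(\sigma\le t+h\mid U=u)$. Averaging over $u$ gives

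$$
|\mathbb E_*[F(v)-F(\bar v)]|\le4c_1\sqrt h\,\mathbb P(\sigma\le t+h).
$$

Add this to (12), and bound both probabilities by $\mathbb E[S_{t+h}-S_t]$. ∎

*Proof of Lemma 2.* Fix $h>0$ and a law $\mu$ with barycenter $\pi$. Let $U$ and $\Xi$ be independent sequences of independent uniform variables, with $\Xi$ known at both ends. We construct an input on $n$ slots of length $h$.

Use $\Xi$ to draw $m^{(0)}\sim\mu$, and use $U$ to draw the first input from $m^{(0)}$. The input is held during each slot. At the end of slot $j$, proceed as follows, with fresh components of $\Xi$ and $U$.

1. Both ends compute the Bayes update $\tilde m^{(j)}$ of $m^{(j)}$.
2. Using $\Xi$, both draw $m^{(j+1)}$ given $\tilde m^{(j)}$ from an optimal coupling of $\mu P_h$ and $\mu$.
3. Using $U$, the encoder draws the next input given the present one from a maximal coupling of $\tilde m^{(j)}$ and $m^{(j+1)}$.

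By induction, $m^{(j)}\sim\mu$, and $m^{(j)}$ is the conditional law of the input in slot $j$ given $\Xi$ and the earlier outputs. The input therefore has law $\pi$ at all times. It switches at each slot boundary with probability $\mathcal W(\mu,\mu P_h)$. The chain rule and (2) give

$$
\mathbb I(U;Y_{[0,nh]}\mid\Xi)=nh\int i_h\,\mathrm d\mu,\qquad i_h=\frac1h\int_0^hP_si\,\mathrm ds .
$$

Independent repetitions of this block form a memoryless channel from $U$ to $(Y,\Xi)$. Each block boundary adds at most one switch. Draw a codebook with independent entries distributed as $U$. By Shannon's random coding bound [23], the average error probability vanishes at all rates below $\int i_h\,\mathrm d\mu$.

The occupation times and the numbers of switches within the blocks of the transmitted codeword are bounded and i.i.d. across blocks. Their averages therefore converge in $L^1$. Hence there are realizations of the codebook and of $\Xi$ for which the error probability and the expected deviations of these averages vanish together. These are deterministic feedback codes with limiting occupation $\pi$. Their switching rate is asymptotically at most $\mathcal W(\mu,\mu P_h)/h+1/(nh)$.

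Finally, the likelihood estimate gives $\int|m'-m|\,P_s(m,\mathrm dm')\to0$ as $s\searrow0$, uniformly in $m$. Since $i$ is uniformly continuous, $i_h\to i$ uniformly. Apply the construction to $(\mu_k,h_k)$ with $n_kh_k\to\infty$ and take a diagonal sequence. ∎

### B. Proofs for Sec. IV

For functions of the odds $o=z/(1-z)$, define

$$
\mathcal Af(o)=\Delta\,o\,f'(o+)+\lambda_1\big(f(ro)-f(o)\big).
$$

This operator annihilates affine functions.

*Proof of Theorem 3.* Differentiating (8) gives

$$
\Delta w'(x)=\lambda_0\big(w(x)-w(x-\theta)\big). \tag{13}
$$

Starting from $w(0)=1/\Delta$, this shows that $w$ is non-decreasing. So are $T_0$ and $T_1$, since $T_1'=e^xw'$. As a function of $L$, the left side of (9) is thus non-increasing, while the right side increases strictly to infinity. At $L=0$ the left side is the larger one exactly when $1/\tau_0+1/\tau_1<\Delta$. This proves existence and uniqueness of $L$ in case (ii).

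We next establish the properties of $G$ in case (ii). For $x=\ln(o/a)\in(0,L)$,

$$
G'(o)=T_0(x)+\frac{w(x)}a,\qquad oG'(o)-G(o)=T_1(x)+o\,w(x).
$$

By (9), these tend to $\tau_0$ and $\tau_1$ as $o\nearrow b$. Hence $G$ is continuous, convex and differentiable at $b$. In particular, $G(o)\ge(\tau_0o-\tau_1)_+$.

On $[a,b)$ write $G=G_1+G_2$, with $G_1=o\int_0^xw(s)\,\mathrm ds$ and $G_2=\int_0^xe^sw(s)\,\mathrm ds$. Both vanish for $o<a$. Equation (8) gives $\mathcal AG_1=o$. Further,

$$
\mathcal AG_2=\Delta e^xw(x)-\lambda_1\int_{x-\theta}^xe^sw(s)\,\mathrm ds .
$$

This equals 1 at $x=0$ and has derivative zero by (13). Therefore

$$
\mathcal AG(o)=\begin{cases}0,&o<a,\\ 1+o,&a\le o<b,\\ \lambda_1\big(G(ro)-\tau_0ro+\tau_1\big),&o\ge b.\end{cases} \tag{14}
$$

The last expression is non-increasing because $G'\le\tau_0$. It equals $1+b$ at $b$, because $G$ and $G'$ are continuous there. Thus $\mathcal AG\le1+o$ everywhere.

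In case (i), take $a=b=\tau_1/\tau_0$ and $G(o)=(\tau_0o-\tau_1)_+$. Then (14) still holds. Moreover $\mathcal AG(b)=\Delta\tau_1\le1+b$, so again $\mathcal AG\le1+o$.

We claim that in both cases Wald's risk equals

$$
\hat R(z)=\frac{\tau_0o-G(o)}{1+o}.
$$

The odds of $Z_t$ are $O_t=o\,e^{\Delta t}r^{Y_t}$, which have generator $\mathcal A$ under $H=1$. The output law has density $(1+O_t)/(1+o)$ with respect to its law under $H=1$. The generator of $Z$ therefore maps $\hat R$ to $-\mathcal AG/(1+o)\ge-1$. Dynkin's formula applies because $G$ is Lipschitz and $O_t$ increases between arrivals.

Hence $t+\hat R(Z_t)$ is a submartingale. As $\hat R\le g$, this gives $\hat R\le R$. The same process is a martingale until $O_t$ leaves $[a,b)$. That exit time therefore has finite mean, and $\hat R=g$ at the exit. Thus $\hat R\ge R$, which proves the claim.

In case (i), $R=g$ and $\mu^*=\delta_p$. In case (ii), $G'$ is strictly increasing on $(a,b)$, so $\mu^*$ has support $[z_-,z_+]$. Strict concavity of $i$ then gives $C_{\rm fb}<i(p)$.

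It remains to evaluate (4). The function $\tilde R(o)=\tau_0o-G(o)$ is bounded and is $O(o)$ at zero, and $\mathcal AG=-\mathcal A\tilde R$. Integration by parts and the substitution $ro\mapsto o$ give

$$
\begin{aligned}
\int_0^\infty\frac{\mathcal AG(o)}{o(1+o)}\,\mathrm do
&=\int_0^\infty\tilde R(o)\Big[\frac{\lambda_1}{o(1+o)}-\frac{\lambda_0}{o(r+o)}-\frac\Delta{(1+o)^2}\Big]\mathrm do\\
&=\int_0^\infty\frac{\Delta^2\tilde R(o)}{(1+o)^2(\lambda_0+\lambda_1o)}\,\mathrm do=\int_0^1J(z)R(z)\,\mathrm dz .
\end{aligned}
$$

For $r=0$, the terms involving $\tilde R(ro)$ and $\lambda_0$ both vanish. Inserting (14) yields (10). ∎

*Proof of Theorem 4.* Suppose that $C_d=C_{\rm fb}$. Then a sequence of codes with delay $d$ achieves $C_{\rm fb}$, and $\mu_T\to\mu^*$ by Theorems 1 and 2. Let $z_+\in(0,1)$ be the largest point of the support of $\mu^*$, and put

$$
\psi(m)=\lambda_1m(1-z_+)-\lambda_0(1-m)z_+ .
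$$

Since $\psi(z_+)=\Delta z_+(1-z_+)>0$, we have $\int\psi_+\,\mathrm d\mu^*>0$.

Let $h\le d$ and $A=\{\psi(m_t)>0,\ Y_{t+h}>Y_t\}$. As $A\in\mathcal F^Y_{t+h}$,

$$
\mathbb E[(m_{t+h}-z_+)_+]\ge\mathbb E[(X_{t+h}-z_+)\mathbb 1_A].
$$

Because of the delay, $(U,Y_{[0,t]})$ determines the input on $[t,t+h]$. Given these variables, the conditional mean of $(X_{t+h}-z_+)\mathbb 1_{\{Y_{t+h}>Y_t\}}$ is

$$
(X_{t+h}-z_+)\Big(1-e^{-\int_t^{t+h}\lambda_{X_s}\mathrm ds}\Big).
$$

This differs from $h\lambda_{X_t}(X_t-z_+)$ by at most $\lambda_1^2h^2$ if there is no switch in $(t,t+h]$, and by at most $2\lambda_1h$ otherwise. Moreover, $\mathbb E[\lambda_{X_t}(X_t-z_+)\mid\mathcal F_t^Y]=\psi(m_t)$. Hence

$$
\mathbb E[(m_{t+h}-z_+)_+]\ge h\,\mathbb E[\psi_+(m_t)]-\lambda_1^2h^2-2\lambda_1h\,\mathbb E[S_{t+h}-S_t].
$$

Average over $t\in[0,T-h]$ and let $T\to\infty$. The left side tends to zero, so

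$$
0\ge h\int\psi_+\,\mathrm d\mu^*-(\lambda_1^2+4\lambda_1\nu)h^2 .
$$

This is false for small $h$. ∎

*Proof of Proposition 1.* On the stated interval, the left side of the equation decreases from a positive value to zero and the right side increases from zero. So the root exists and is unique. Put $a=(D\tau_1-L)/(e^L-1)$ and $b=ae^L$. Then

$$
D\tau_0=L+1/a-1/b,\qquad D\tau_1=L+b-a .
$$

Let $\eta$ be the measure with density $1/(Dz^2(1-z)^2)$ on the interval where $a\le z/(1-z)\le b$. The two equations say that $\int(1-z)\,\mathrm d\eta=\tau_0$ and $\int z\,\mathrm d\eta=\tau_1$.

Hence $\hat R=\int K(\cdot,m)\,\eta(\mathrm dm)$ is continuously differentiable and at most $g$. It equals $g$ outside the interval. The generator of $Z$ is $Dz^2(1-z)^2\partial_z^2$, which maps $\hat R$ to $-1$ inside the interval and to $0$ outside. By Itô's formula, the verification argument in the proof of Theorem 3 applies and gives $R=\hat R$. Thus $\mu^*=\nu\eta$. Since $i(m)=Dm(1-m)$, we obtain $\int i\,\mathrm d\mu^*=\nu L$. ∎

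### C. Proof of Proposition 2

Between arrivals, the posterior under an ON-switching rate $k$ obeys

$$
\dot m=-\Delta m(1-m)+k(1-m).
$$

Rule 1 makes the right side vanish at $z_-$. At an arrival, Bayes' rule gives $m^+$, and rule 2 reduces this to $\min\{m^+,z_+\}$. So $m_t$ is the filter.

The Markov process $(X_t,m_t)$ begins every ON period at $(1,z_-)$ and, after each OFF-switch, is at $(0,z_+)$. The successive sojourn times are therefore independent, with one law for each state after the first switch.

The filter is itself Markov. It regenerates at $z_-$ with finite mean cycle length, since any arrival-free interval of length $L/\Delta$ brings it there. Let $\mu$ be its long-run law. It is carried by $[z_-,z_+]$, and it has no atom other than $z_-$ because the drift is non-zero elsewhere. The long-run rate of ON-switches is

$$
\nu'=\Delta z_-(1-z_-)\,\mu(\{z_-\}).
$$

Fix $z\in(z_-,z_+)$ and apply Dynkin's formula to $(z-m_t)_+$. The cap at $z_+$ does not affect this function. Averaging over time gives

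$$
\int\Big(\lambda_m\big[(z-m^+)_+-(z-m)_+\big]+\Delta m(1-m)\mathbb 1_{\{m\le z\}}\Big)\,\mu(\mathrm dm)=\nu'. \tag{15}
$$

The right side accounts for the absence of drift at $z_-$.

Put $o=z/(1-z)$ and $G_\mu(o)=\int(o(1-m)-m)_+\,\mu(\mathrm dm)$. Multiply (15) by $1+o$ and use $\lambda_m=\lambda_1-\Delta(1-m)$. The result is

$$
\mathcal AG_\mu(o)=\nu'(1+o),\qquad a<o<b .
$$

Also $G_\mu=0$ on $[0,a]$. This linear delay equation has a unique solution, so (14) gives $G_\mu=\nu'G$ on $[0,b]$.

Evaluating $G_\mu'$ and $oG_\mu'-G_\mu$ as $o\nearrow b$ yields

$$
\int(1-m)\,\mathrm d\mu=\nu'\tau_0,\qquad\int m\,\mathrm d\mu=\nu'\tau_1 .
$$

Hence $\nu'=\nu$, the duty cycle is $p$, and the mean sojourn times are $\tau_0$ and $\tau_1$. Finally, $(1+o)R_\mu(z)=qo-G_\mu(o)$. This shows that $R_\mu=\nu R$, that is, $\mu=\mu^*$. The claim on the information rate follows from (2). ∎
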